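# How Much Polyhedral Instability Does No-Regret Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) bound regret in terms of how often the round-wise optimum changes its polyhedral region. We ask how often the *learner* must change region, when motion inside a region is free. We consider deterministic learners that make fewer than $K$ region switches in $T$ rounds. For online submodular minimization over Lovász cells, the minimax regret is
$$\Theta\big(\min\{T,\ T\sqrt{n/K},\ \sqrt{nT}+n^2T/K\}\big).$$
We then classify all finite families of polytopes inside a $d$-dimensional polytope. Unless one region is the whole domain, the minimax regret is either $\Theta(\sqrt T+T/K^p)$ for an integer $0\le p\le\lceil d/2\rceil$, or $\Theta(\sqrt T+Te^{-\Theta(K)})$. Every case occurs, and every partition has $p=1$. Finally, on any polytope, regret $O(\sqrt T)$ is attainable by mixing over a list of $2d$ vertices that changes only $O(d^5\log T)$ times. Lists of $2d-1$ vertices can require $\Omega(\sqrt T)$ changes.

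## 1 Introduction

A learner working in a polyhedral relaxation makes two kinds of updates. It can shift weight among the combinatorial actions it already holds, or it can replace those actions. A router can rebalance traffic over installed paths or install new ones. A submodular minimizer can reweight a chain of nested sets or re-sort the ground set. The first kind of update is motion inside a region. The second is a region switch, and it is often the more expensive one.

Li et al. [1] made region switches the central quantity of their analysis, under the name *polyhedral instability*. Their main parameter counts the switches of the round-wise optimum, so it describes the environment. Their algorithms follow the switches they observe and pay for a new experts problem after each one.

In this paper, we treat instability as a resource that the learner spends: **how many region switches are needed for low regret on arbitrary losses?** The best earlier deterministic guarantee that we know of comes from freezing the action itself. Chen et al. [2] proved that $K$ action switches give regret $\Theta(T/\sqrt K)$, so this route needs $\Omega(T)$ switches to reach regret $O(\sqrt T)$.

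Free motion inside regions changes the answer, and the change is determined by one geometric invariant, which we call the *trap depth*.

| Family of regions | Minimax regret | Switches for $O(\sqrt T)$ regret |
|---|---|---|
| Single points [2] | $T/\sqrt K$ | $\Theta(T)$ |
| Any nontrivial polyhedral partition | $\sqrt T+T/K$ | $\Theta(\sqrt T)$ |
| Trap depth $1\le p\le\lceil d/2\rceil$ | $\sqrt T+T/K^p$ | $\Theta(T^{1/(2p)})$ |
| Infinite trap depth | $\sqrt T+Te^{-\Theta(K)}$ | $\Theta(\log T)$ |

Our contributions are as follows.

- For Lovász cells, we determine the minimax regret up to universal constants, jointly in $n$, $T$ and $K$ (Theorems 3.1 and 4.1). Freezing the action is optimal up to $K\approx n^3$, and a re-sorting rule is optimal beyond that point.
- We classify all finite polyhedral families and realize every possible exponent (Theorem 4.4).
- We show that $2d$ is the smallest list size that permits logarithmically many switches on every $d$-dimensional polytope (Theorem 4.7).

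No proof below uses a theorem of [1]. Appendix D discusses earlier work and the techniques we borrow.

## 2 Problem Setup and Background

**Online protocol.** Let $X\subset\mathbb R^d$ be a full-dimensional polytope, with $d\ge1$. Let $\mathcal P$ be a finite nonempty family of nonempty polytopes contained in $X$, called *regions*. Regions may overlap. In round $t$, a deterministic learner announces $P_t\in\mathcal P$ and plays $x_t\in P_t$. A convex loss $f_t$ is then revealed. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in X}\sum_{t=1}^T f_t(x).$$
An *epoch* is a maximal run of rounds with the same region. For $1\le K\le T$, let $R(T,K)$ be the minimax regret over learners that know $T$ and always use at most $K$ epochs. For general families we use the following normalization.

**Assumption 2.1.** $X$ has Euclidean diameter $1$, and the losses are convex and $1$-Lipschitz. We write $g_t$ for a subgradient of $f_t$ at $x_t$ with $\|g_t\|_2\le1$.

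**Lovász cells.** In the submodular problem we replace Assumption 2.1 by the usual normalization. Here $X=[0,1]^n$, and $f_t$ is the Lovász extension [4] of a submodular function $2^{[n]}\to[0,1]$, denoted by the same letter. The regions are
$$P_\pi=\{x\in[0,1]^n: x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\}.$$
We write $R_n(T,K)$ for the minimax regret, and $u(S)=\sum_{i\in S}u_i$ for a vector $u$.

**Walls and load.** A *wall* of a region $P$ is an affine function that is nonpositive on $P$. Our algorithms maintain a virtual point $z_t\in X$ that may leave the current region. When it does, the resulting error is charged to a wall $a_t$. The following lemma is the constraint-set reduction of Cutkosky and Orabona [6], with the comparator allowed to violate the constraint.

**Lemma 2.2 (Charging walls).** Let $g_t$ be a subgradient of $f_t$ at $x_t$. Let $a_t$ be affine with $\langle g_t,x_t-z_t\rangle\le a_t(z_t)$. Then
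$$\mathrm{Reg}_T\le\max_{x\in X}\sum_t\langle g_t+\nabla a_t,\ z_t-x\rangle+\max_{x\in X}\sum_t a_t(x).$$

A single run of projected online gradient descent (OGD) on the vectors $g_t+\nabla a_t$ makes the first term $O(\sqrt T)$, however often the region changes. We call the second term the *load*. The remaining task is to choose regions so that the load stays small. Appendix A contains the proof and the standard facts we use.

## 3 Rare Re-Sorting Suffices for Optimal Regret

For a Lovász cell, the natural walls are $x_j-x_i$ with $i$ ranked before $j$. Their sum is a linear function $\langle u,x\rangle$. Our algorithm periodically sorts the ground set by $u$.

**Algorithm 1 (Sort by load).** Set $B=\lceil T/K\rceil$, $\eta=\sqrt{n/(32T)}$, $z_1=\frac12\mathbf 1$ and $u=0$. For $t=1,\dots,T$:

1. If $B$ divides $t-1$, choose $\pi$ with $u_{\pi(1)}\ge\dots\ge u_{\pi(n)}$.
2. Announce $P_\pi$ and play $x_{t,\pi(k)}=\max_{l\ge k}z_{t,\pi(l)}$.
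3. Observe $g_{t,\pi(k)}=f_t(C_k)-f_t(C_{k-1})$, where $C_k=\{\pi(1),\dots,\pi(k)\}$.
4. Choose $k\le l$ maximizing $z_{t,\pi(l)}-z_{t,\pi(k)}$, and set $\nu_t=e_{\pi(l)}-e_{\pi(k)}$.
5. Set $u\leftarrow u+\nu_t$. Let $z_{t+1}$ be $z_t-\eta(g_t+\nu_t)$ clipped to $[0,1]^n$.

**Theorem 3.1 (Regret with few re-sortings).** Algorithm 1 uses at most $K$ epochs and guarantees
$$\mathrm{Reg}_T\le\sqrt{2nT}+\frac{n^2}{4}\Big\lceil\frac TK\Big\rceil .$$

The algorithm evaluates $f_t$ only on the chain it holds. Apart from the sorts, it takes $O(n)$ time per round. Its first regret term does not grow with $K$, whereas adding up one experts bound per epoch would give $\sqrt{KT\log n}$. The proof is in Appendix B.1.

**Remark 3.2 (Ties).** The played point may lie in several cells. Mixing it with weight $1/T$ on the barycenter of $P_\pi$ makes $\pi$ its unique sorting permutation. This leaves $g_t$ unchanged and adds at most $1$ to the regret.

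## 4 Lower Bounds and the Classification of Polyhedral Families

### 4.1 The Quadratic Factor Is Unavoidable

The adversary repeatedly finds two elements with nearly equal cumulative loss and rewards the one that the learner ranked lower. This pushes the cumulative losses apart until their spacing is of order $T/K$. At that point they have total size of order $n^2T/K$.

**Theorem 4.1 (Lower bound for Lovász cells).** For $n\ge2$ and $1\le K\le T$, modular losses already force
$$R_n(T,K)\ge\frac{T}{128}\min\Big\{1,\ \sqrt{\frac nK},\ \frac{n^2}{K}\Big\}.$$

**Corollary 4.2 (Matching rate).** For $n\ge 2$, with universal constants,
$$R_n(T,K)=\Theta\Big(\min\Big\{T,\ T\sqrt{\frac nK},\ \sqrt{nT}+\frac{n^2T}{K}\Big\}\Big).$$
If $T/n$ exceeds a universal constant, the least $K$ with $R_n(T,K)\le2\sqrt{nT}$ is $\Theta(\min\{T,\ n^{3/2}\sqrt T\})$.

Both statements are proved in Appendix C.1.

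### 4.2 Trap Depth Determines the Rate

**Definition 4.3 (Trap).** A *trap of depth* $p\ge0$ consists of:

- faces $\emptyset=F_{-1}\subsetneq F_0\subseteq\dots\subseteq F_p$ of $X$, where $X$ itself counts as a face;
- points $q_k\in\operatorname{relint}F_k$ for $0\le k\le p$;
- for every region $P$, a wall $a_P$ and a *level* in $\{0,\dots,p\}$.

Each region $P$ of level $k$ must satisfy two conditions:

1. $a_P$ vanishes identically on $F_{k-1}$, but not on $F_k$.
2. $a_P(q_k)\ge0$, with strict inequality if $k=p$.

The *trap depth* of $\mathcal P$ is the least depth of a trap. It is $\infty$ if there is no trap.

By separation, the trap depth is $0$ exactly when the regions fail to cover $X$.

**Theorem 4.4 (Classification).** Suppose Assumption 2.1 holds and $X\notin\mathcal P$. Let $p$ be the trap depth. The following statements hold for all $1\le K\le T$, with positive constants depending only on $(X,\mathcal P)$.

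**(a)** If $p<\infty$, then $p\le\lceil d/2\rceil$ and $R(T,K)=\Theta(\sqrt T+T/K^p)$.

**(b)** If $p=\infty$, then $c(\sqrt T+Te^{-CK})\le R(T,K)\le C(\sqrt T+Te^{-cK})$.

Moreover, every $p\in\{0,1,\dots,\lceil d/2\rceil,\infty\}$ occurs in dimension $d$.

The upper bounds are proved in Appendices B.2 and B.3. The remaining claims are proved in Appendices C.2 and C.3. In the excluded case $X\in\mathcal P$, OGD needs no switches.

**Corollary 4.5 (Partitions).** If the regions cover $X$, have disjoint interiors, and $X\notin\mathcal P$, then $R(T,K)=\Theta(\sqrt T+T/K)$.

**Example 4.6 (Higher exponents).** Let $X$ be a simplex with barycentric coordinates $\alpha_0,\beta_0,\dots,\alpha_{p-1},\beta_{p-1}$. Take the $2p$ regions $P_k^\pm=\{x\in X:a_k^\pm(x)\le0\}$, where
$$a_k^\pm=\pm(\alpha_k-\beta_k)-\sum_{l>k}(\alpha_l+\beta_l).$$
This family has trap depth $p$. In particular, for $p=2$ we obtain a cover of a tetrahedron by four regions that needs $\Theta(T^{1/4})$ switches for optimal regret.

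The mechanism is as follows. Suppose the load must stay of order $\rho$. Alternating between $P_0^+$ and $P_0^-$ allows epochs of length about $\rho$. After $K$ such epochs, the sum of the walls is of order $-K\rho$ at all later vertices. The learner can then alternate between $P_1^+$ and $P_1^-$ with epochs of length about $K\rho$. Each pair of regions multiplies the attainable horizon by $K$.

### 4.3 Lists of $2d$ Vertices Need Only Logarithmically Many Switches

The second parameter in [1] is the number of vertices per region. To study it, let $\mathcal P_V$ consist of the convex hulls of at most $V$ vertices of $X$. The learner then holds a list of at most $V$ pure actions and mixes over them.

**Theorem 4.7 (List-size thresholds).** Suppose Assumption 2.1 holds.

**(a)** If $V\le d$, then $R(T,K)=\Theta(T)$.

**(b)** If $d+1\le V\le2d-1$, then $R(T,K)=O(\sqrt T+T/K)$, and this is tight for the cross-polytope.

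**(c)** If $V=2d$, then for every $X$ some learner uses at most $Cd^5\ln(1+T)$ epochs and guarantees
$$\mathrm{Reg}_T\le2\sqrt T+Cd^5\ln(1+T).$$

The constants in (a) and (b) may depend on $X$. The constant in (c) is universal.

Thus Carathéodory's number $d+1$ is the threshold for sublinear regret, and Steinitz's number $2d$ is the worst-case threshold for logarithmic switching. Part (c) does not depend on the number of vertices or the conditioning of $X$. The proofs are in Appendices B.4 and C.4.

## 5 Conclusion

The instability that a deterministic learner needs is determined by how its regions fit together. Optimal regret takes $\Theta(\sqrt T)$ switches on every nontrivial polyhedral partition, and $\Theta(n^{3/2}\sqrt T)$ switches on the Lovász partition once $T$ is large compared with $n^3$. Overlap can lower the count to $T^{1/4},T^{1/6},\dots$, or to $\log T$. For finite covers by proper subpolytopes, no other order is possible.

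## Limitations

The lower bounds concern deterministic learners. They extend to randomized learners when the adversary sees the announced region, but we make no claim about randomization against an oblivious adversary. The constants in Theorem 4.4 can be very large, and computational efficiency is claimed only for Algorithm 1. We have not optimized the factor $d^5$. The benchmark throughout is the best fixed action.

## Appendix A. Background

**Gradient descent.** OGD with step size $\eta$ on arbitrary vectors $b_t$ satisfies [5]
$$\sum_t\langle b_t,z_t-x\rangle\le\frac{\|z_1-x\|_2^2}{2\eta}+\frac\eta2\sum_t\|b_t\|_2^2\qquad(x\in X).\tag{1}$$

**Lovász subgradients.** The vector $g$ in step 3 of Algorithm 1 is a subgradient at every point of $P_\pi$. It satisfies $g(S)\le f(S)-f(\emptyset)$, with equality for $S=[n]$ [3, 4]. Hence $g(S)\le1$, and $g(S)\ge f([n])-f([n]\setminus S)\ge-1$. Therefore
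$$\|g^+\|_1\le1,\qquad\|g^-\|_1\le1,\qquad\|g\|_2^2\le2.\tag{2}$$

**Lower bounds without a budget.** Linear losses with independent random signs along a diameter give $R(T,K)=\Omega(\sqrt T)$. For the submodular problem, take $f_t(S)=\frac12(1+\varepsilon_t\mathbf 1[i_t\in S])$, with independent random signs $\varepsilon_t$ and with $i_t$ cycling through $[n]$. The expected regret is $\frac14\sum_i\mathbb E\big|\sum_{t:i_t=i}\varepsilon_t\big|$, so
$$R_n(T,K)=\Omega(\min\{T,\sqrt{nT}\}).\tag{3}$$

**Proof of Lemma 2.2.** For every $x\in X$,
$$f_t(x_t)-f_t(x)\le\langle g_t,x_t-x\rangle\le a_t(z_t)+\langle g_t,z_t-x\rangle=a_t(x)+\langle g_t+\nabla a_t,z_t-x\rangle .$$
Sum over $t$. ∎

## Appendix B. Proofs: Upper Bounds

### B.1 Proof of Theorem 3.1

There are $\lceil T/B\rceil\le K$ sorts, and step 2 gives $x_t\in P_\pi$.

**Gradient term.** Put $a_t(x)=\langle\nu_t,x\rangle$. By steps 2 and 4, every coordinate of $x_t-z_t$ lies in $[0,a_t(z_t)]$. Then (2) gives $\langle g_t,x_t-z_t\rangle\le a_t(z_t)$, so Lemma 2.2 applies. Since $\|g_t+\nu_t\|_2^2\le8$, inequality (1) bounds the first term by
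$$\frac n{8\eta}+4\eta T=\sqrt{2nT}.$$

**Load term.** The load equals $\max_Su(S)$ for the final $u$. We show by induction over the blocks between sorts that
$$u(S)\le B\,|S|\,(n-|S|)\qquad\text{for all }S\subseteq[n].\tag{4}$$
This holds initially. Suppose it holds when $\pi$ is chosen, and let $w$ be the sum of the $\nu_t$ in the following block.

If $S$ is a prefix of $\pi$, including $\emptyset$ and $[n]$, then $w(S)\le0$. So (4) is preserved for $S$.

Otherwise some $i\notin S$ precedes some $j\in S$, so $u_i\ge u_j$. With $k=|S|$,
$$2u(S)\le u(S\cup\{i\})+u(S\setminus\{j\})\le B\big[(k+1)(n-k-1)+(k-1)(n-k+1)\big]=2B\big[k(n-k)-1\big].$$
Since $w(S)\le B$, inequality (4) is again preserved. The load is therefore at most $Bn^2/4$. ∎

### B.2 One Wall per Region

**Proof strategy.** We first treat the case in which each region is always charged through the same wall. Appendix B.3 removes this restriction.

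Fix a wall $a_P$ for each region. A *schedule* with $m$ steps is a sequence $(P_i,\tau_i)_{i\le m}$, with real $\tau_i\ge0$, such that the *slack*
$$1-\sum_{i\le j}\tau_ia_{P_i}$$
is nonnegative on $X$ for every $j\le m$. It suffices to check this at the vertices. The *duration* of the schedule is $\sum_i\tau_i$.

**Lemma B.1 (Traps and schedules).** There is $c>0$ for which one of the following holds.

**(i)** The walls $a_P$ form a trap of some depth $p\le\lceil d/2\rceil$, and for every $m\ge1$ some schedule with at most $m$ steps has duration at least $cm^p$.

**(ii)** For every $m\ge1$, some schedule with at most $m$ steps has duration at least $ce^{cm}$.

*Proof.* We use Tucker's theorem [13]: for every real matrix $M$ there are vectors $\mu,y\ge0$ with
$$M\mu\le0,\qquad M^\top y\ge0,\qquad y-M\mu>0,\qquad\mu+M^\top y>0,$$
where all inequalities are coordinatewise. These force $y^\top M\mu=0$. Hence $y_v>0$ exactly when $(M\mu)_v=0$, and $\mu_P>0$ exactly when $(M^\top y)_P=0$.

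**Step 1: Peeling.** Start with $A_0=\mathcal P$ and $F_{-1}=\emptyset$. At stage $k$, apply Tucker's theorem to the matrix $(a_P(v))$ whose rows are the vertices $v$ of $X$ and whose columns are the regions $P\in A_k$. If $A_k$ is empty, take any $y>0$.

Let $S_k$ be the support of $\mu$. If it is nonempty, normalize $\mu$ to have sum $1$. Define
$$h_k=\sum_{P\in A_k}\mu_Pa_P,\qquad F_k=\{x\in X:h_k(x)=0\},\qquad A_{k+1}=\{P\in S_k:a_P\equiv0\text{ on }F_k\}.$$
Since $h_k\le0$ on $X$, the set $F_k$ is a face, and its vertices form the support of $y$. The walls indexed by $A_k$ vanish on $F_{k-1}$, so $F_{k-1}\subseteq F_k$.

If $F_k\ne\emptyset$, put $q_k=\sum_vy_vv/\sum_vy_v\in\operatorname{relint}F_k$. Then
$$a_P(q_k)=0\quad(P\in S_k),\qquad a_P(q_k)>0\quad(P\in A_k\setminus S_k).\tag{5}$$

Stop with outcome (i), and set $p=k$, if $S_k=\emptyset$. Stop with outcome (ii) if $A_{k+1}=S_k\ne\emptyset$.

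Suppose the procedure continues past stage $k$. Then $F_k\ne\emptyset$, and some wall vanishes on $F_{k-1}\cup\{q_k\}$ but not on $F_k$. In particular $F_{k-1}$ is a proper face of $F_k$, so its affine hull misses $q_k$. It follows that
$$\dim F_k\ge\dim F_{k-1}+2,$$
where $\dim\emptyset=-1$. So the procedure terminates, and in outcome (i) we have $2p-1\le d$.

**Step 2: The trap.** In outcome (i), $F_p=X$ and $A_{p+1}=\emptyset$. Give level $k$ to the regions in $A_k\setminus A_{k+1}$. Their walls vanish on $F_{k-1}$.

Such a region either lies outside $S_k$, in which case $a_P(q_k)>0$, or lies in $S_k\setminus A_{k+1}$, in which case $a_P(q_k)=0$ and $a_P\not\equiv0$ on $F_k$. At level $p$ only the first case occurs. This verifies Definition 4.3.

**Step 3: Cycles.** Let $N=|\mathcal P|$, and let $\Lambda\ge1$ bound all $|a_P|$ on $X$. Choose $\gamma>0$ such that $h_k(v)\le-\gamma$ for every stage $k$ and every vertex $v\notin F_k$.

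A *$k$-cycle of size $\theta$* runs each $P\in S_k$ for time $\theta\mu_P$, using the weights of stage $k$. It has at most $N$ steps and duration $\theta$. It is feasible if the slack is at least $\Lambda\theta$ at every vertex where one of its walls is nonzero. A completed cycle lowers the slack nowhere, and raises it by at least $\gamma\theta$ at every vertex outside $F_k$.

**Step 4: Outcome (i).** A single step of length $1/\Lambda$ handles $p=0$, and also $m<pN$. Otherwise let $j=\lfloor m/(pN)\rfloor$. For $k=0,\dots,p-1$ in turn, run $j$ copies of the $k$-cycle of size
$$\theta_k=\Lambda^{-1}(j\gamma/\Lambda)^k.$$
When the $k$-cycles begin, the slack is at least $\Lambda\theta_k$ at vertices outside $F_{k-1}$. For $k=0$ this is the initial slack. For $k\ge1$, the preceding cycles have added $j\gamma\theta_{k-1}=\Lambda\theta_k$ there. The walls of a $k$-cycle vanish on $F_{k-1}$, so all cycles are feasible. The duration is at least $j\theta_{p-1}=\Omega(m^p)$.

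**Step 5: Outcome (ii).** At the final stage $k$, the walls of a $k$-cycle vanish on $F_k$. If the slack at vertices outside $F_k$ is at least $\Lambda\theta$, a cycle of size $\theta$ is feasible and raises that slack to at least $(\Lambda+\gamma)\theta$. So we can run $\lfloor m/N\rfloor$ cycles, of sizes $\Lambda^{-1}(1+\gamma/\Lambda)^i$ for $i=0,1,\dots$. A single step again handles $m<N$. ∎

### B.3 Upper Bounds in Theorem 4.4

**Step 1: Finitely many walls.** For each $P$, fix a finite nonempty set $\mathcal A_P$ of walls that defines $P$ within $X$. Hoffman's bound [14] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. After scaling the walls, we may therefore assume
$$\operatorname{dist}(z,P)\le\max_{a\in\mathcal A_P}a(z)\qquad(z\in X\setminus P).$$

The learner plays the Euclidean projection $x_t$ of $z_t$ onto $P_t$. It sets $a_t=0$ if $z_t\in P_t$. Otherwise it lets $a_t$ be a most violated wall in $\mathcal A_{P_t}$. Lemma 2.2 and (1) bound the regret by $O(\sqrt T)$ plus the load. It remains to choose $P_t$.

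**Step 2: Tapes.** A *selection* $\omega$ picks one wall $\omega(P)\in\mathcal A_P$ for each region. Let $J$ be the number of selections and let $m=\lceil K/J\rceil$. Let $\Lambda\ge1$ bound the absolute values of all listed walls on $X$. For each $\omega$, Lemma B.1 gives a schedule with at most $m$ steps and some duration $L_\omega$.

Multiply its step lengths by $\lambda_\omega=(T+N)/L_\omega$. If a step takes the cumulative time of region $P$ from $\theta$ to $\theta'$, replace it by $\lfloor\theta'\rfloor-\lfloor\theta\rfloor$ copies of the symbol $(P,\omega(P))$. The resulting *tape* has at least $T$ symbols and at most $m-1$ changes of symbol.

At the end of each step, the count of every region differs from its cumulative time by less than $1$. So the walls read up to that point sum to at most $\lambda_\omega+N\Lambda$ on $X$. A prefix ending inside a step gives a convex combination of two such sums. Hence the bound holds for every prefix.

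**Step 3: Interleaving.** Place a head at the start of every tape. At any time, there is a region $P$ such that *every* symbol $(P,a)$ with $a\in\mathcal A_P$ lies under some head. Otherwise we could choose, for each $P$, a wall $\omega(P)$ such that $(P,\omega(P))$ lies under no head. But the head of tape $\omega$ reads a symbol of exactly that form.

The learner announces the first such region in a fixed order. If $z_t\notin P_t$, it then advances one head that reads $(P_t,a_t)$. Before round $t\le T$, at most $t-1$ advances have occurred, so every head is still on its tape.

The announced region changes only when the symbol under some head changes. This happens at most $J(m-1)\le K-1$ times. Moreover, $\sum_ta_t$ is the sum of one prefix from each tape. So the load is at most $\sum_\omega(\lambda_\omega+N\Lambda)$, and
$$R(T,K)=O\Big(\sqrt T+\frac{T}{\min_\omega L_\omega}\Big).\tag{6}$$

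**Step 4: Rates.** Suppose the trap depth is $p<\infty$. Each selection either yields a trap of depth at least $p$ or has outcome (ii). In both cases $L_\omega=\Omega(K^p)$. If there is no trap, every selection has outcome (ii), and $L_\omega\ge ce^{cK}$ for some $c>0$. ∎

### B.4 Proof of Theorem 4.7(c)

We use two published results.

*Quantitative Steinitz theorem* [11, Theorem 3]. If a polytope in $\mathbb R^d$ contains the Euclidean unit ball, then the convex hull of some set of at most $2d$ of its vertices contains the concentric ball of radius $r=1/(5d^2)$.

*Barriers* [12, Chapter 2]. Every closed pointed convex cone $\mathcal C\subset\mathbb R^{d+1}$ with nonempty interior has a logarithmically homogeneous self-concordant barrier $\Phi$ with parameter $1\le\vartheta=O(d)$. For $s\in\operatorname{int}\mathcal C$, write $y=-\nabla\Phi(s)$, $H=\nabla^2\Phi(s)\succ0$ and $\|h\|_s^2=\langle Hh,h\rangle$. Then:

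- **(B1)** $\Phi(\lambda s)=\Phi(s)-\vartheta\ln\lambda$, $\ Hs=y$, and $\langle y,s\rangle=\vartheta$.
- **(B2)** If $\|h\|_s\le\frac12$, then $s+h\in\operatorname{int}\mathcal C$ and $\Phi(s+h)\le\Phi(s)-\langle y,h\rangle+\|h\|_s^2$.
- **(B3)** $\|h\|_s\le\langle y,h\rangle$ for $h\in\mathcal C$. In particular, $\Phi$ is nonincreasing along directions in $\mathcal C$.

Let $\mathcal C$ be the cone of affine functions that are nonnegative on $X$. Its dual cone $\mathcal C^*$ is generated by the evaluation functionals $\delta_v$ at the vertices of $X$.

**Step 1: Choosing a list.** Fix $s\in\operatorname{int}\mathcal C$. The slice
$$Q=\{\xi\in\mathcal C^*:\langle\xi,s\rangle=\vartheta\}$$
is the convex hull of the points $\vartheta\delta_v/s(v)$. Let $E=\{w:\langle y,w\rangle=0\}$, a $d$-dimensional Euclidean space under $\|\cdot\|_s$. By (B1), the map $w\mapsto y+Hw$ takes $E$ bijectively onto the hyperplane of the slice.

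By (B3) and Cauchy–Schwarz, $Q$ contains the image of the unit ball of $E$. The Steinitz theorem therefore gives at most $2d$ vertices $v$ such that the hull of their points $\vartheta\delta_v/s(v)$ contains the image of the ball of radius $r$. Let $P(s)\in\mathcal P_{2d}$ be the hull of these vertices. We claim that, for affine $h$,
$$h\ge0\text{ on }P(s)\quad\Longrightarrow\quad\langle y,h\rangle\ge\frac r2\|h\|_s.\tag{7}$$

To see this, write $h=\alpha s+w_0$ with $\alpha=\langle y,h\rangle/\vartheta$ and $w_0\in E$. For every $w\in E$ with $\|w\|_s\le r$,
$$0\le\langle y+Hw,h\rangle=\langle y,h\rangle+\langle Hw,w_0\rangle .$$
Thus $\langle y,h\rangle\ge r\|w_0\|_s$. Consequently
$$\|h\|_s\le\alpha\sqrt\vartheta+\|w_0\|_s\le(1+1/r)\langle y,h\rangle,$$
which proves (7).

**Step 2: The learner.** Start with the constant functions $s=1$ and $h=0$. In round $t$, announce $P(s)$ and play the Euclidean projection $x_t$ of $z_t$ onto it. Let $a_t(x)=\langle\nu_t,x-x_t\rangle$, where $\nu_t$ is the unit vector along $z_t-x_t$, or zero if $z_t=x_t$.

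Then $a_t$ is a wall of $P(s)$, $|a_t|\le1$ on $X$, and $a_t(z_t)=\|z_t-x_t\|_2$. With $\eta=1/(2\sqrt T)$, Lemma 2.2 and (1) bound the regret by $2\sqrt T$ plus the load.

After the round, update as follows.

- If $\|h-a_t\|_s<r/4$, put $\beta_t=1$ and set $h\leftarrow h-a_t$.
- Otherwise choose $\beta_t\in(0,1]$ with $\|h-\beta_ta_t\|_s=r/4$, which is possible by continuity. Set $s\leftarrow s+h-\beta_ta_t$ and $h\leftarrow0$.

**Step 3: Counting switches.** The list changes only when $s$ does. Each increment of $s$ is nonnegative on $P(s)$ and has local norm $r/4$. By (B2) and (7), it keeps $s$ in the interior and lowers $\Phi$ by at least $r^2/8-r^2/16=r^2/16$.

Throughout the game, $s\le1+T$ on $X$. By (B3) and (B1),
$$\Phi(s)\ge\Phi(1+T)=\Phi(1)-\vartheta\ln(1+T).$$
The number $m$ of updates of $s$ is therefore at most $16\vartheta r^{-2}\ln(1+T)=O(d^5\ln(1+T))$.

**Step 4: The load.** At the end, $1-\sum_t\beta_ta_t=s+h$, which is nonnegative on $X$ by (B2). At most $m$ of the $\beta_t$ differ from $1$. Hence $\sum_ta_t\le1+m$ on $X$. ∎

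## Appendix C. Proofs: Lower Bounds and Tight Characterization

### C.1 Proof of Theorem 4.1 and Corollary 4.2

**The adversary.** Put $\tau=T/K$, $\gamma=\tau/4$ and $M=T/\sqrt{nK}$. Start a new *block* whenever the learner changes cell or the current block has lasted $\lceil\tau\rceil$ rounds. There are at most $2K$ blocks, each of length at most $2\tau$.

The adversary keeps a vector $u$, initially zero. At the start of a block it seeks distinct $i,j$ with
$$|u_i|\le M,\qquad|u_j|\le M,\qquad|u_i-u_j|\le\gamma.$$
It labels them so that $i$ precedes $j$ in the announced permutation. In every round of the block it plays
$$f_t(S)=\tfrac12\big(1+\mathbf 1[i\in S]-\mathbf 1[j\in S]\big)$$
and adds $e_j-e_i$ to $u$. If no such pair exists, it plays the constant $\frac12$ for the rest of the game.

The learner pays at least $\frac12$ per round, while a set $S$ pays $T/2-u(S)/2$ in total. The coordinates of $u$ sum to zero, so $\mathrm{Reg}_T\ge\|u\|_1/4$ for the final $u$.

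**Case 1: At some point no pair exists.** The coordinates in $[-M,M]$ are then more than $\gamma$ apart. So the $k$-th smallest of the numbers $|u_i|$ is at least
$$\min\Big\{M,\frac{(k-1)\gamma}2\Big\}\ge\frac{k-1}{n-1}\min\Big\{M,\frac{(n-1)\gamma}2\Big\}.$$
Summing over $k$ gives
$$\|u\|_1\ge\min\Big\{\frac{nM}2,\frac{n(n-1)\gamma}4\Big\}\ge\min\Big\{\frac T2\sqrt{\frac nK},\ \frac{n^2T}{32K}\Big\}.$$

**Case 2: A pair always exists.** A block of length $\ell$ increases $\|u\|_2^2$ by at least $2\ell^2-2\gamma\ell$. By Cauchy–Schwarz over at most $2K$ blocks,
$$\|u\|_2^2\ge\frac{T^2}K-2\gamma T=\frac{T\tau}2.$$
Also $\|u\|_\infty\le M+2\tau$. Therefore
$$\|u\|_1\ge\frac{T\tau}{2(M+2\tau)}\ge\min\Big\{\frac T4\sqrt{\frac nK},\ \frac T8\Big\}.$$
The two cases prove Theorem 4.1.

**The corollary.** Regret is always at most $T$. Freezing the action for $B=\lceil T/K\rceil$ rounds and running OGD on the block sums gives regret at most $B\sqrt{nK/2}\le T\sqrt{2n/K}$, by (1) and (2). Theorem 3.1 supplies the third upper bound.

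For the lower bound, take the larger of (3) and Theorem 4.1, and use $\sqrt{nT}\le T\sqrt{n/K}$.

The same upper bounds show that $K=\min\{T,\lceil n^{3/2}\sqrt T\rceil\}$ gives regret at most $2\sqrt{nT}$. Conversely, if $T>2^{16}n$, Theorem 4.1 shows that this regret requires $K\ge\min\{2^{-16}T,\ 2^{-8}n^{3/2}\sqrt T\}$. ∎

### C.2 Lower Bounds in Theorem 4.4

The term $\Omega(\sqrt T)$ comes from Appendix A. For the other term, fix one wall $a_P$ per region. Scale these walls to be $1$-Lipschitz with $|a_P|\le1$ on $X$. Run the learner against $f_t=-a_{P_t}$, and put
$$U_t=\sum_{i\le t}a_{P_i},\qquad\rho=\max_{0\le t\le T}\ \max_{x\in X}U_t(x)\ \ge0 .$$
The learner's loss is nonnegative in every round. Suppose that $\rho\ge\rho_0$ on every play with at most $K$ epochs. The adversary then forces regret $\rho_0$ by switching to zero losses as soon as $\max_XU_t\ge\rho_0$. So it suffices to bound $\rho$ from below.

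**A trap of depth $p$ forces $\rho=\Omega(T/K^p)$.** Use the walls of the trap. Let $T_k$ count the rounds spent in regions of level at most $k$, with $T_{-1}=0$.

Fix $k<p$. At $q_k$, walls of higher level vanish and walls of level $k$ are nonnegative. So $U_t(q_k)\ge-T_{k-1}$ for all $t$.

Write $q_k=\sum_v\lambda_vv$ as a convex combination of the vertices of $F_k$, with all $\lambda_v>0$. Since $U_t\le\rho$ on $X$, each of these vertices satisfies
$$-\frac{\rho+T_{k-1}}{\lambda_v}\le U_t(v)\le\rho\qquad\text{for all }t.$$

A wall of level $k$ is nonzero at some vertex $v$ of $F_k$. An epoch of length $\ell$ in its region changes $U_t(v)$ by $\ell a_P(v)$. Hence $\ell=O(\rho+T_{k-1})$. There are at most $K$ epochs, so
$$\rho+T_k\le CK(\rho+T_{k-1}).$$
By induction, $\rho+T_{p-1}\le(CK)^p\rho$.

Finally, every wall of level $p$ is at least some $c>0$ at $q_p$. Thus
$$\rho\ge U_T(q_p)\ge c(T-T_{p-1})-T_{p-1},$$
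which gives $T=O(K^p\rho)$.

**If $X\notin\mathcal P$, then $\rho\ge Te^{-CK}$.** Choose the walls so that $\max_Xa_P\ge c>0$ for all $P$. Consider an epoch of length $\ell$ that starts after $t$ rounds. Evaluating at a maximizer of its wall gives $\rho\ge c\ell-t$. Therefore
$$\rho+t+\ell\le(1+1/c)(\rho+t).$$
Iterating over the epochs yields $T\le(1+1/c)^K\rho$. ∎

### C.3 The Range of the Trap Depth

**Finite depth is at most $\lceil d/2\rceil$.** Suppose the trap depth $p$ is finite and exceeds $\lceil d/2\rceil$. Then every selection in Appendix B.3 has outcome (ii), so $R(T,K)=O(\sqrt T+Te^{-cK})$. Fixing a large $K$ and letting $T\to\infty$ contradicts the lower bound $\Omega(T/K^p)$.

**Example 4.6 has depth $p$.** Run the peeling procedure on the walls $a_j^\pm$. At stage $k<p$ we have $A_k=\{P_j^\pm:j\ge k\}$, by the following induction.

Take $\mu$ uniform on $A_k$. Let $y$ be the indicator of the vertices belonging to $\alpha_0,\beta_0,\dots,\alpha_k,\beta_k$. Then $h_k$ is a positive multiple of
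$$-\sum_{j\ge k}\sum_{l>j}(\alpha_l+\beta_l).$$
It vanishes at those vertices and is negative at all others. Also $M^\top y=0$, so Tucker's conditions hold. Among the walls of $A_k$, exactly $a_k^+$ and $a_k^-$ fail to vanish on $F_k$. This gives the claimed $A_{k+1}$.

The procedure therefore ends with outcome (i) at stage $p$, and produces a trap of depth $p$. Each region is defined by one wall, so there is only one selection, and (6) gives $R(T,K)=O(\sqrt T+T/K^p)$. By Appendix C.2, no shallower trap exists.

**Other dimensions and the extreme values.** The example has dimension $2p-1$. Taking the product of $X$ and all regions with a cube only duplicates rows of the matrices. This gives depth $p$ in every dimension $d\ge2p-1$.

Any family that fails to cover $X$ has depth $0$. For depth $\infty$, cover the unit cube by $\{x_1\le\frac23\}$ and $\{x_1\ge\frac13\}$. The two defining walls sum to $-\frac13$, so the only selection has outcome (ii). Then (6) and Appendix C.2 exclude every trap. Traps are affinely invariant, so all these examples can be rescaled to diameter $1$. This completes the proof of Theorem 4.4. ∎

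### C.4 Proof of Corollary 4.5 and Theorem 4.7(a, b)

Suppose the regions cover $X$, and some $q\in\operatorname{int}X$ lies in the interior of no region. By separation, each $P$ has a nonconstant wall with $a_P(q)\ge0$. Take $F_0=F_1=X$ and $q_0=q_1=q$, and give every region level $0$. This is a trap of depth $1$. Since the regions cover $X$, the trap depth is exactly $1$.

For a partition, such a point $q$ exists. Otherwise the connected set $\operatorname{int}X$ would be a disjoint union of the open sets $\operatorname{int}P$, which forces $X\in\mathcal P$. This proves Corollary 4.5.

If $V\le d$, the finitely many regions of $\mathcal P_V$ have volume zero, so the trap depth is $0$. If $V\ge d+1$, they cover $X$ by Carathéodory's theorem. Then either $X\in\mathcal P_V$ or Theorem 4.4 applies with depth at least $1$, and in both cases $R(T,K)=O(\sqrt T+T/K)$.

For the cross-polytope, a list of at most $2d-1$ vertices omits some vertex. Its hull therefore lies in a closed halfspace bounded by a coordinate hyperplane. The center can serve as $q$, so the trap depth is $1$. ∎

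## Appendix D. Extended Related Work

**Polyhedral instability.** The regions, the Lovász specialization and the idea of counting boundary crossings come from Li et al. [1]. They consider round-wise comparators and treat the switch count as given. We use static regret and impose the count on the learner. Without a budget, the $O(\sqrt{nT})$ bound for submodular losses is due to Hazan and Kale [3].

**Limited switching.** The closest model is that of Chen et al. [2], which corresponds to singleton regions. Randomized learners can trade action switches for regret more favorably against oblivious adversaries [15, 16, 17]. Our guarantees hold on every loss sequence, including adaptively chosen ones. Wang et al. [18] restrict the total distance moved, whereas our model leaves motion inside a region unrestricted.

**Carpooling.** The load in Algorithm 1 evolves as in a batched carpool problem. The quadratic potential and the choice of nearly tied pairs in Appendix C.1 come from Ajtai et al. [7]. We adapt them to the $\ell_1$ norm and to step lengths chosen by the learner. A second-difference argument for top-$k$ sums, like the one behind (4), appears in the analysis of the unbatched greedy rule by Bansal et al. [8].

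**Vector addition systems and energy games.** Zuleger [9] proved that the running time of a vector addition system with states, as a function of the initial counter size, is either polynomial of integer degree or at least exponential. Lemma B.1 borrows the method of repeated linear-programming duality from that line of work. Our resource is the number of switches, and our steps have arbitrary real lengths. The interleaving in Appendix B.3 follows the idea used to show that memoryless opponents suffice in generalized energy games [10].

**Holding several actions.** Bhaskara et al. [19] obtain horizon-independent regret when a randomized learner is told which of two proposed actions is better before it plays. The learner in Theorem 4.7 is deterministic and commits to its mixture before seeing the loss.
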